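# The Price of Exact Moment Control with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanagawa, Barp, Gretton and Mackey constructed kernel Stein discrepancies (KSDs) that are *exact*: they vanish precisely under $q$-Wasserstein convergence to the target. We ask whether an exact discrepancy can also bound the transport cost linearly. For a target with unbounded support, no kernel can do both. We then determine the smallest possible loss. For smooth dissipative targets, $q>\max(1,d/2)$, and kernels normalized at infinity, the best bound on $W_q^q$ that a discrepancy of size $\varepsilon$ can certify is
$$\frac1\pi\,\varepsilon\log\log\log\frac1\varepsilon .$$
Explicit KSDs approach this constant, and the range of $q$ is sharp. The same rate and constant govern tail moments for every $q>0$ in every dimension. A linear bound becomes possible when the square root of the kernel diagonal may grow like $|x|^q\log\log|x|$, again with sharp constant $1/\pi$.

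## 1 Introduction

Suppose that expectations under a distribution $P$ on $\mathbb R^d$ are to be estimated from a weighted sample $Q$, and that the density of $P$ is known only up to a constant. A kernel Stein discrepancy gives a computable measure of the quality of $Q$ (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). Its usefulness depends on what a small value guarantees.

Gorham and Mackey (2017) and Barp et al. (2024) gave conditions under which a vanishing KSD implies weak convergence. Kanagawa et al. (2022) extended this theory to unbounded integrands. For each $q>0$, they built a KSD that tends to zero if and only if $W_q(P,Q)$ does. Exactness leaves no slack in the growth of the Stein kernel. Slower growth than $|x|^q$ misses outliers that carry $q$th moment, and faster growth reacts to outliers that carry none. They reached this critical growth through a property called *$q$-growth approximation*.

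At critical growth, an outlier of mass $t$ at a remote point $x$ contributes about $t|x|^q$ to both the KSD and the transport cost. This suggests the following question, written here for $q\ge1$:

> Can an exact KSD satisfy $W_q^q(P,Q)\le C\,\mathrm{KSD}(Q)$ for all $Q$? If not, how close can it come?

The existing bound is far from linear. For the Langevin operator and a Matérn-based kernel of smoothness $\nu>1$, Theorem 3.5 of Kanagawa et al. gives, for small KSD,
$$W_q^q\le C\,\mathrm{KSD}^{1/\{(q+2)(1+t_0)\}},\qquad t_0=(1+q/6)d+\nu(q+5)/3 .$$
For $q=2$ and $d=1$, the exponent is below $3/56$.

We first show that exactness and a linear bound are incompatible for every kernel and every target with unbounded support. We then construct exact KSDs that are linear up to a triple logarithm, and prove that this factor and its leading constant are optimal over all kernels. Finally, we find the least extra growth that permits a linear bound.

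Section 2 defines the quantities to be optimized. Section 3 states the results and describes the kernels, and Section 4 discusses their scope. Proofs are in the appendices.

### Notation and definitions

We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu f=\int f\,d\mu$. The probability measures with finite $q$th moment form the set $\mathcal P_q$. For finite positive measures of equal mass, let
$$\mathsf C_q(\mu,\mu')=\inf_{\text{couplings }\Pi}\int|x-y|^q\,d\Pi,\qquad W_q=\mathsf C_q^{\,1\wedge(1/q)} .$$
The cost $\mathsf C_q$ is subadditive in the pair $(\mu,\mu')$. The Sobolev space of order $s$ is $H^s$, and
$$L(\varepsilon)=\log\log\log(1/\varepsilon).$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $Q$ or $\varepsilon$.

## 2 Kernel discrepancies and their moduli

Fix $q>0$ and $P\in\mathcal P_q$. Every scalar kernel $k$ below is continuous, and its reproducing kernel Hilbert space (RKHS) satisfies $\mathcal H_k\subset L^1(P)$. Its maximum mean discrepancy (MMD) from $P$ is
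$$D_k(Q)=\sup\{|Qh-Ph|:\ \|h\|_{\mathcal H_k}\le1,\ h^-\in L^1(Q)\}.$$

If $P$ has density $p\propto e^{-U}$, its Langevin Stein operator is $\mathcal Tv=\nabla\cdot v-\nabla U\cdot v$. Let $K$ be a matrix-valued base kernel whose RKHS consists of $C^1$ fields $v$ with $v,\mathcal Tv\in L^1(P)$. Then $\mathcal T\mathcal H_K$ is the RKHS of a *Stein kernel* $k$, its elements have $P$-mean zero, and $\mathrm{KSD}_K=D_k$ (Kanagawa et al., 2022, Section 2). Stein kernels add when base kernels add. Moreover,
$$|Q(\mathcal Tv)|\le\|v\|_K\,\mathrm{KSD}_K(Q),\qquad \mathrm{KSD}_{a^2K+K'}\ge a\,\mathrm{KSD}_K, \tag{1}$$
whenever $\mathcal Tv\in L^1(Q)$ and $a>0$.

**Definition 1 (Detection, exactness and growth).** A kernel $k$ *detects* convergence if $W_q(P,Q_n)\to0$ implies $D_k(Q_n)\to0$. It is *exact* if the converse also holds. Its *growth constant* is
$$\kappa(k)=\limsup_{|x|\to\infty}\frac{\sqrt{k(x,x)}}{|x|^q}.$$

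Detection forces $\kappa(k)<\infty$. Otherwise, there are $x_n\to\infty$ such that $t_n=k(x_n,x_n)^{-1/2}$ satisfies $t_n|x_n|^q\to0$. The measures $(1-t_n)P+t_n\delta_{x_n}$ then converge to $P$ in $W_q$, while their discrepancies tend to $1$. Conversely, a continuous Stein kernel with $\kappa(k)<\infty$ detects convergence (Kanagawa et al., 2022, Proposition 3.2). Since kernels can be rescaled, we compare them under the normalization $\kappa(k)\le1$.

**Definition 2 (Transport and tail moduli).** For $\varepsilon,r>0$, let
$$\omega_k(\varepsilon)=\sup_{D_k(Q)\le\varepsilon}\mathsf C_q(P,Q),\qquad \tau_k(\varepsilon,r)=\sup_{D_k(Q)\le\varepsilon}\int_{|x|>r}|x|^q\,dQ .$$

These are the best bounds on transport cost and tail moment that follow from observing $D_k(Q)\le\varepsilon$.

## 3 Exact kernels and linear transport bounds

### Overview of the results

Section 3.1 gives a negative result that needs no regularity of the target. Section 3.2 makes it sharp for dissipative targets. The lower bounds hold for all MMDs. The matching upper bounds use the KSDs of Section 3.3, which do not require the normalizing constant.

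### 3.1 Exactness rules out a linear bound

**Theorem 3.1 (No linear bound at critical growth).** *Let $q>0$, and let $P\in\mathcal P_q$ have unbounded support. If $k$ detects convergence, then $\omega_k(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.*

*Proof sketch.* Take $N$ annuli of rapidly increasing radii. Add $q$th moment $\delta/(j-n-\frac12)$ to the $j$th annulus. This removes mass up to annulus $n$, where $P$ has enough to give, and adds mass beyond it, where $P$ has almost none. The transport cost is about $\delta\log N$. By Hilbert's inequality, the removals and additions nearly cancel in the RKHS for some $n$, leaving a discrepancy of at most about $\pi\kappa(k)\delta$. Appendix A gives the details.

### 3.2 Sharp rates for dissipative targets

**Assumption 1 (Dissipativity and smoothness).** The density is $p\propto e^{-U}$ with $U\in C^\infty$. For some $\alpha,\beta>0$ and all large $|x|$,
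$$x\cdot\nabla U\ge\alpha|x|^\beta,\quad |\nabla U|\le C|x|^{\beta-1},\quad |\nabla^2U|\le C|x|^{\beta-2},\quad |\nabla^jU|\le C_j|x|^{j(\beta-1)}\ \ (j\ge3).$$

For $\beta=2$, the first two conditions are the dissipativity and growth assumptions of Kanagawa et al. for the Langevin operator. Assumption 1 covers Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors. It also covers $U=\langle x\rangle^\beta$ for every $\beta>0$.

**Theorem 3.2 (The price of exactness).** *Under Assumption 1, if $q>\max(1,d/2)$, then*
$$\inf_{k:\ \kappa(k)\le1}\ \limsup_{\varepsilon\downarrow0}\ \frac{\omega_k(\varepsilon)}{\varepsilon\log\log\log(1/\varepsilon)}=\frac1\pi .$$
*The infimum is approached by the exact KSDs of Section 3.3. Each of these satisfies, for every $Q\ne P$,*
$$W_q^q(P,Q)\le C\,\mathrm{KSD}(Q)\,\log\log\log\Big(e^{e^e}+\frac1{\mathrm{KSD}(Q)}\Big). \tag{2}$$

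The optimal constant does not depend on $P$, $q$ or $d$. Outside the stated range of $q$, no kernel achieves this rate.

**Proposition 3.1 (The range of $q$ is sharp).** *Suppose Assumption 1 holds and $\kappa(k)<\infty$.*

*(a) If $q\le d/2$, then $\limsup_{\varepsilon\downarrow0}\omega_k(\varepsilon)/\{\varepsilon^2\log(1/\varepsilon)\}^{q/d}>0$.*

*(b) If $q\le1$, then $\limsup_{\varepsilon\downarrow0}\omega_k(\varepsilon)/\{\varepsilon\sqrt{\log\log(1/\varepsilon)}\}>0$.*

Neither obstruction affects tail moments. The tail moment of $P$ itself falls to $\varepsilon$ at a radius of order $\log^{1/\beta}(1/\varepsilon)$. At that radius, the same law holds without restrictions.

**Theorem 3.3 (The price of uniform integrability).** *Let $q>0$ and $d\ge1$. Under Assumption 1, there is $A_0$ such that, for every $A\ge A_0$,*
$$\inf_{k:\ \kappa(k)\le1}\ \limsup_{\varepsilon\downarrow0}\ \frac{\tau_k\big(\varepsilon,A\log^{1/\beta}(1/\varepsilon)\big)}{\varepsilon\log\log\log(1/\varepsilon)}=\frac1\pi .$$
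*The infimum is again approached by exact KSDs.*

**Remark 1.** A $q$-growth approximation (Kanagawa et al., 2022, Definition 4) is a function $f_\varepsilon$ in the Stein RKHS with $f_\varepsilon\ge|x|^q1\{|x|>r_\varepsilon\}-\varepsilon$. It gives $\tau_k(\varepsilon,r_\varepsilon)\le(\|f_\varepsilon\|+1)\varepsilon$. Their Matérn construction has $r_\varepsilon\asymp\varepsilon^{-1/3}$ and a norm bound polynomial in $1/\varepsilon$. Theorem 3.3 and Lemmas B.1–B.2 show that the optimal norm at radius $A\log^{1/\beta}(1/\varepsilon)$ is $L(\varepsilon)/\pi$, in the same limiting sense.

One can instead insist on linearity and ask how much extra growth it requires.

**Theorem 3.4 (The price of linearity).** *Under Assumption 1, let $q>\max(1,d/2)$. Let $\mathcal L$ be the set of kernels with $W_q^q(P,Q)\le D_k(Q)$ for all $Q$. Then*
$$\inf_{k\in\mathcal L}\ \limsup_{|x|\to\infty}\ \frac{\sqrt{k(x,x)}}{|x|^q\log\log|x|}=\frac1\pi .$$
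*The infimum is approached by Stein kernels.*

### 3.3 Nearly optimal base kernels

Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\zeta_n=\zeta(\cdot-n)$. Set $\rho=q$ if $q>1$, and $\rho=2$ otherwise. Choose $\nu\in(1,\rho)$ and put
$$\sigma=d/2+\nu-1 .$$
When $q>d/2$, take $\nu$ close enough to $1$ that $\sigma<q$. Let $\Phi_m$ be the Matérn function of smoothness $\nu$ on $\mathbb R^m$. Its RKHS is $H^{\nu+m/2}$ up to equivalence of norms, and it embeds in $C_b^1$.

**The local kernel.** Let $\Psi$ be a smooth radial diffeomorphism of $\mathbb R^d$ with $\Psi(x)=|x|^{\beta-1}x$ for $|x|\ge1$. Let $J$ be its Jacobian matrix, and put $b=q/\beta-(\nu-1)/2$. Define
$$K_{\rm loc}(x,y)=\langle\Psi x\rangle^b\,\Phi_d(\Psi x-\Psi y)\,\langle\Psi y\rangle^b\,J(x)^{-1}J(y)^{-\top}.$$

**Radial kernels.** Choose $u_0\ge1$ so that $|x|\ge1$ and $x\cdot\nabla U\asymp U\asymp|x|^\beta$ on $\{U\ge u_0\}$. On this set let
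$$V(x)=-\zeta(U(x)-u_0)\frac{|x|^q\,x}{x\cdot\nabla U(x)},\qquad t(x)=\log U(x).$$
Extend $V$, and all its multiples, by zero. For a kernel $\Gamma$ on $\mathbb R$, define
$$K[\Gamma](x,y)=\Gamma(t(x),t(y))\,V(x)V(y)^\top .$$
Then $\|g(t)V\|_{K[\Gamma]}\le\|g\|_{\mathcal H_\Gamma}$. Assumption 1 gives $\nabla\cdot V=O(|x|^{q-\beta})$. Hence, on $\{U\ge u_0+1\}$,
$$\mathcal T\{G(U)V\}=|x|^q\{(1+\vartheta(x))G(U)-G'(U)\},\qquad|\vartheta|\le B/U, \tag{3}$$
for a constant $B$ and every $G\in C^1$. Our basic kernel is
$$K_0=K_{\rm loc}+K[\Gamma_0],\qquad\Gamma_0(s,t)=1+\Phi_1(s-t).$$

**Step kernels.** Let $a_i=4^{-i}\binom{2i}{i}$. For $j\ge0$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $s_j=\sum_{0\le i<2^j}a_i^2$. Take an orthonormal family $\{\mathbf e_i\}\cup\{\mathbf f_*,\mathbf f_0,\mathbf f_1,\dots\}$. For $m\in I_j$, set
$$\xi_m=s_j^{-1/2}\sum_{i\in I_j,\ i\le m}a_{m-i}\mathbf e_i .$$
For $\eta\in(0,1/2)$, define
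$$\phi_m^{(1)}=\xi_m+\eta(\mathbf f_*+\mathbf f_j),\qquad \phi_m^{(2)}=s_j\xi_m+\eta^{-1}\sum_{0\le i<j}\mathbf f_i .$$
For $l=1,2$, let $\Gamma_l$ have feature map $\phi^{(l)}(t)=\sum_{m\ge1}\{\zeta_m(t)-\zeta_{m+1}(t)\}\phi_m^{(l)}$, and put $K_l=K[\Gamma_l]$.

Theorems 3.2 and 3.3 use a multiple of $K_1+\eta^2K_0$. Theorem 3.4 uses a weighted sum of $K_2$ and $K_0$. Evaluating these Stein kernels takes a finite sum involving $U$, $\nabla U$ and $x^\top\nabla^2U\,x$. Any additive constant may be used in $U$.

*Proof sketch for the upper bounds.* The region where $p$ is much larger than $\varepsilon$ has mass to spare. When $q>\max(1,d/2)$, the local kernel shows that correcting $Q$ there costs only $O(\varepsilon)$. The leading cost comes from bringing the remaining mass into this region. That cost is bounded using a step in the variable $t$, located at $n\approx\log\log(1/\varepsilon)$. Under $\Gamma_1$, this step has norm at most about $(\log n)/\pi$.

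We end this section with related work. Modeste and Dombry (2024) give MMDs that metrize Wasserstein convergence. Vayer and Gribonval (2023) study inequalities $W_q\lesssim\mathrm{MMD}^\delta$ and show that $\delta\le2/d$ is necessary on a ball. Pegoraro (2026) characterizes the bounds on Hölder integral probability metrics that Lipschitz feature maps can attain on a ball. These restrictions come from fine spatial scales, as does Proposition 3.1(a), which uses oscillatory witnesses of a similar kind. The loss in Theorems 3.1–3.4 comes from the tail.

The constant $1/\pi$ is inherited from the $N\times N$ triangular matrix of ones, whose factorization norm is asymptotic to $(\log N)/\pi$ (Mathias, 1993). The use of Hilbert's matrix for lower bounds goes back to Kwapień and Pełczyński (1970). The factorization with coefficients $a_i$ appears in Bennett (1977) and Fichtenberger et al. (2023). Dyadic blocking is a standard device for unbounded horizons in private counting (Chan et al., 2011). Our contribution is the reduction of Wasserstein control to this matrix, in both directions and without loss in the constant.

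## 4 Discussion and conclusion

Exactness and linear control cannot hold together, but for smooth dissipative targets the conflict is very mild. Indeed, $L(\varepsilon)<2$ even at $\varepsilon=10^{-700}$. At realistic tolerances, the lower-order terms in our bounds will dominate, and we have not tracked their constants. The practical conclusion is that a nearly linear bound is available when $q>\max(1,d/2)$, and for tail moments in every dimension.

For a Student's $t$ target with more than $q$ degrees of freedom, Appendix A.1 gives the larger lower bound $\pi^{-1}\varepsilon\log\log(1/\varepsilon)$ along a sequence of tolerances. We have not proved a matching upper bound for such targets. Nor have we determined the optimal transport modulus when $q\le\max(1,d/2)$.

## A Lower bounds

Write $M(r)=\int_{|x|>r}|x|^q\,dP$.

**Lemma A.1 (Hilbert perturbations).** *Suppose that $r_j\ge1$ and $\delta_j$ satisfy*
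$$r_{j+1}\ge2r_j,\qquad0<M(r_{j+1})\le M(r_j)/2,\qquad M(r_{j+1})\le4\delta_j\le M(r_j).$$
*Let $\kappa_N=\sup_{r_{N-1}<|x|\le r_{2N}}\sqrt{k(x,x)}/|x|^q$ and $m=\lceil\log N\rceil$. For each large $N$, there are $n\in[N,2N)$ and a probability measure $Q$ such that*
$$D_k(Q)\le(\pi+o(1))(\kappa_N+o(1))\,\delta_n$$
*and*
$$\min\Big\{\mathsf C_q(P,Q),\ \int_{|x|>r_{n+m}}|x|^q\,dQ\Big\}\ge(1-o(1))\,\delta_n\log N .$$

*Proof.* For $N\le j<2N$, let
$$\mathcal A_j=\{r_{j-1}<|x|\le r_j\},\qquad M_j=\int_{\mathcal A_j}|x|^qdP,\qquad\mu_j=\frac{P|_{\mathcal A_j}-P(\mathcal A_j)P}{M_j}.$$
Then $M_j\ge M(r_j)$ and $P(\mathcal A_j)/M_j\le r_{j-1}^{-q}$. The functional $h\mapsto Ph$ is bounded on $\mathcal H_k$ by the closed graph theorem. Thus $\mu_j$ has a mean embedding $u_j\in\mathcal H_k$ with $\|u_j\|\le\kappa_N+o(1)$.

For $N\le n<2N$, define
$$Q_n=P+\delta_n\sum_{j=N}^{2N-1}\frac{\mu_j}{j-n-\frac12}=c_nP+\delta_n\sum_{j=N}^{2N-1}\frac{P|_{\mathcal A_j}}{(j-n-\frac12)M_j}.$$
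Here $c_n\to1$ uniformly in $n$. Negative terms in the last sum occur only for $j\le n$. Their coefficients have size at most $2\delta_n/M(r_n)\le1/2$. The annuli are disjoint, so $Q_n$ is a probability measure for large $N$.

The numbers $(j-\frac12)^{-1}$, $j\in\mathbb Z$, are the Fourier coefficients of $\pi ie^{i\theta/2}$ on $(0,2\pi)$. Parseval's identity therefore gives
$$\sum_{n\in\mathbb Z}\Big\|\sum_j\frac{u_j}{j-n-\frac12}\Big\|^2=\pi^2\sum_j\|u_j\|^2 .$$
There are $(1-o(1))N$ indices with $N\le n\le2N-N/\log N$. For one of them, $Q=Q_n$ satisfies the claimed discrepancy bound. For this index,
$$\int_{|x|>r_{n+m}}|x|^qdQ\ge\delta_n\sum_{j=n+m+1}^{2N-1}\frac1{j-n-\frac12}\ge(1-o(1))\delta_n\log N .$$

Let $f=(|x|-r_{n+1})_+$. Then $Pf^q\le4\delta_n$, and $f\ge(1-2^{1-m})|x|$ beyond radius $r_{n+m}$. If $q\ge1$, we conclude using $W_q(P,Q)\ge\|f\|_{L^q(Q)}-\|f\|_{L^q(P)}$. If $q<1$, we use $\mathsf C_q(P,Q)\ge Qf^q-Pf^q$. ∎

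### A.1 Proof of Theorem 3.1 and the lower bounds in Theorems 3.2–3.4

For Theorem 3.1, rescale so that $\kappa(k)\le1/4$. Suppose that $\omega_k(\varepsilon_i)/\varepsilon_i$ is bounded along a sequence $\varepsilon_i\downarrow0$. Given $r_j$, choose $\delta_j\le M(r_j)/4$ from this sequence. Then choose $r_{j+1}$ large enough for the conditions of Lemma A.1. The lemma gives $\omega_k(\delta_n)/\delta_n\ge(1-o(1))\log N$, a contradiction.

Under Assumption 1, $-\log M(r)\asymp r^\beta$ for large $r$. We may therefore take $r_j=R^j$, for a large fixed $R$, and $\delta_j=M(r_j)/4$. Uniformly for $N\le n<2N$,
$$L(\delta_n)=\log N+O(1),\qquad\log\log r_{2N}=\log N+O(1),\qquad\frac{r_{n+m}}{\log^{1/\beta}(1/\delta_n)}\to\infty .$$
If $\kappa(k)\le1$, the lemma gives $D_k(Q)\le\varepsilon:=(1+\eta)\pi\delta_n$ for any fixed $\eta>0$ and all large $N$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves the lower bounds in Theorems 3.2 and 3.3.

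If instead $k\in\mathcal L$, the lemma forces $\kappa_N\ge(1-o(1))(\log N)/\pi$. This is the lower bound in Theorem 3.4. ∎

For a Student's $t$ target, $M(r)$ is comparable to a negative power of $r$. The same radii work, and now $\log\log(1/\delta_n)=\log N+O(1)$. This proves the claim in Section 4.

### A.2 Proof of Proposition 3.1

(a) Let $c=\min_{[0,1]^d}p$. For $m\in\{1,2,\dots\}^d$, let $Q_m$ have density $p+c\sin(2\pi m\cdot x)1_{[0,1]^d}$. Bessel's inequality gives
$$\sum_mD_k(Q_m)^2\le C\int_{[0,1]^d}k(x,x)\,dx<\infty .$$
The numbers $\varepsilon_m^2=|m|^{-d}/\log(2|m|)$ are not summable. Hence $D_k(Q_m)\le\varepsilon_m$ for infinitely many $m$.

The function $\sin(2\pi m\cdot x)$ is bounded and $2\pi|m|$-Lipschitz, and its means under $P$ and $Q_m$ differ by $c/2$. Every coupling must therefore move mass $\gtrsim1$ by a distance $\gtrsim|m|^{-1}$. Thus
$$\mathsf C_q(P,Q_m)\gtrsim|m|^{-q}\asymp\{\varepsilon_m^2\log(1/\varepsilon_m)\}^{q/d}.$$

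(b) Let $r_j=10^j$ and $x_j=(2r_j,0,\dots,0)$. Let $\mu_j$ be $r_j^{-q}$ times the difference between the uniform laws on $B(x_j,r_j/2)$ and $B(-x_j,r_j/2)$. These measures have uniformly bounded embeddings. Averaging over signs gives $\iota_j=\pm1$ such that $\sum_{j\le N}\iota_j\mu_j$ has an embedding of norm at most $C\sqrt N$.

With $\delta=\exp(-C'r_N^\beta)$ and $C'$ large, $Q=P+\delta\sum_{j\le N}\iota_j\mu_j$ is a probability measure. The terms of
$$f=\sum_{j\le N}\iota_j(r_j-|x-x_j|)_+^q$$
have disjoint supports, so $|f(x)-f(y)|\le2|x-y|^q$. Also, $(Q-P)f\ge2^{-q}N\delta$. Hence $\mathsf C_q(P,Q)\gtrsim N\delta$, while $D_k(Q)\le\varepsilon:=C\sqrt N\delta$. Since $N\asymp\log\log(1/\varepsilon)$, the claim follows. ∎

## B Optimal approximation of $q$-growth

Assumption 1 is in force from now on. Let $k_l$ denote the Stein kernel of $K_l$.

We often use the coordinate $X=\Psi(x)$. Let $\tilde P,\tilde Q$ be the images of $P,Q$ under $\Psi$, and let $\tilde U=U\circ\Psi^{-1}$. For $|X|\ge1$, the density of $\tilde P$ is
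$$\tilde p(X)\propto e^{-\tilde U(X)}|X|^{d(1/\beta-1)} .$$
Homogeneity gives $|\nabla^j\Psi^{-1}|\lesssim\langle X\rangle^{1/\beta-j}$. The chain rule and Assumption 1 then give two properties.

- **(P1)** All derivatives of positive order of $\tilde U$ and $\log\tilde p$ are bounded.
- **(P2)** For large $|X|$, the radial derivatives of $\tilde U$ and $-\log\tilde p$ are at least $\alpha/(2\beta)$.

Let $\tilde{\mathcal T}$ be the Stein operator of $\tilde P$. Changing variables in the identity $P(f\,\mathcal Tv)=-P(\nabla f\cdot v)$, $f\in C_c^\infty$, shows that
$$\mathcal T(J^{-1}u\circ\Psi)=(\tilde{\mathcal T}u)\circ\Psi . \tag{4}$$

**Lemma B.1 (Growth of the kernels and norms of steps).** *As $|x|\to\infty$ and $n\to\infty$, the following bounds hold.*

| $l$ | bound on $\sqrt{k_l(x,x)}/\lvert x\rvert^q$ | bound on $\lVert\zeta_n(t)V\rVert_{K_l}$ |
|---|---|---|
| $0$ | $C$ | $C\sqrt n$ |
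| $1$ | $1+\eta+o(1)$ | $(\pi^{-1}+o(1))\log n$ |
| $2$ | $(\pi^{-1}+o(1))\log\log\lvert x\rvert$ | $1+\eta$ |

*Proof.* By (4) and (P1), the local part of $k_0(x,x)$ is $O(|x|^{2\beta b})=o(|x|^{2q})$. By (3), its radial part is $O(|x|^{2q})$. On $t\ge0$ we have $\zeta_n=1-(\zeta_{-1}-\zeta_n)$, and $\zeta_{-1}-\zeta_n$ has Sobolev norm $O(\sqrt n)$. This proves the first row.

The $a_i$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i=0}^ma_ia_{m-i}=1$. Stirling's formula gives $s_j=\pi^{-1}\log2^j+O(1)$. For $n\in I_j$, set
$$\xi_n^*=s_j^{-1/2}\sum_{i\in I_j,\ i\ge n}a_{i-n}\mathbf e_i .$$
Both $\xi_m$ and $\xi_n^*$ have norm at most $1$, and $s_j\langle\xi_n^*,\xi_m\rangle=1\{m\in I_j,\ m\ge n\}$. Define
$$\psi_n^{(1)}=s_j\xi_n^*+\eta^{-1}\Big(\mathbf f_*-\sum_{0\le i\le j}\mathbf f_i\Big),\qquad\psi_n^{(2)}=\xi_n^*+\eta\mathbf f_j .$$
In both cases, the $\mathbf f$ coordinates contribute $1$ to $\langle\psi_n^{(l)},\phi_m^{(l)}\rangle$ when $m$ lies in a later block than $n$, and $0$ otherwise. Thus $\langle\psi_n^{(l)},\phi_m^{(l)}\rangle=1\{m\ge n\}$. Telescoping gives $\langle\psi_n^{(l)},\phi^{(l)}(t)\rangle=\zeta_n(t)$.

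For $m,n\in I_j$, orthogonality yields
$$\|\phi_m^{(1)}\|^2\le1+2\eta^2,\qquad\|\psi_n^{(1)}\|^2\le s_j^2+(j+2)/\eta^2,$$
$$\|\phi_m^{(2)}\|^2\le s_j^2+j/\eta^2,\qquad\|\psi_n^{(2)}\|^2\le1+\eta^2 .$$
The bounds on steps follow.

By (3), $k_l$ has feature map $|x|^q\{(1+\vartheta)\phi^{(l)}(t)-\phi^{(l)\prime}(t)/U\}$ for large $|x|$. The weights defining $\phi^{(l)}(t)$ are nonnegative, sum to at most $1$, and have bounded derivatives. They vanish unless $t-2<m<t$. Since $\log t(x)=\log\log|x|+O(1)$, the growth bounds follow. ∎

For small $\varepsilon>0$, set
$$\lambda=\log(1/\varepsilon),\quad w=(\log\lambda)^2,\quad\Lambda=\lambda+w,\quad n_\varepsilon=\lfloor\log\Lambda\rfloor,\quad\Omega_i=\{U\le\lambda+iw\}.$$
Note that $e^{-w}$ decays faster than every power of $\lambda$. Let $r_\varepsilon=A_0\lambda^{1/\beta}$, with $A_0$ fixed in the next proof, and define
$$F_\varepsilon(x)=\max\big\{|x|^q1\{|x|>r_\varepsilon\},\ \operatorname{dist}(x,\Omega_1)^q\,1\{q>1\}\big\}.$$

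**Lemma B.2 (A step certifies the tail).** *Fix $\eta\in(0,1/2)$. For all small $\varepsilon$, there is $v_\varepsilon$ with $\|v_\varepsilon\|_{K_0}\le C$ such that*
$$\mathcal T\{\zeta_{n_\varepsilon}(t)V+v_\varepsilon\}\ge(1-\eta)F_\varepsilon-\varepsilon\quad\text{on }\mathbb R^d .$$

*Proof.* Choose $\alpha'>0$ with $x\cdot\nabla U\ge\alpha'U$ on $\{U\ge u_0\}$. Let $g$ vanish on $(-\infty,0]$. On $[0,\infty)$, let it be smooth, nondecreasing and linear near $0$, with $\min(1,s/\alpha')\le g(s)\le1$. Put
$$G(U)=g(\log(U/\Lambda))^\rho ,$$
with $G=0$ for $U\le\Lambda$. Choose $A_0$ so that $|x|>r_\varepsilon$ implies $U\ge e^{\alpha'}\Lambda$, and hence $G=1$.

If $U(x)>\Lambda$, follow the ray from $x$ toward the origin until reaching $x'$ with $U(x')=\Lambda$. On this segment $d\log U/d\log|x|\ge\alpha'$. Therefore
$$|x-x'|\le|x|\min\{1,\log(U(x)/\Lambda)/\alpha'\}.$$
It follows that $|x|^qG(U)\ge F_\varepsilon$.

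Young's inequality gives $G'\le CG^{1-1/\rho}/\Lambda\le\eta G/2+C_\eta\Lambda^{-\rho}$. Consequently, for small $\varepsilon$,
$$(1-B/U)G-G'\ge(1-\eta)G-C_\eta\Lambda^{-\rho}1\{U\ge\Lambda\}.$$
To remove the negative term, let $\ell(y)=1/(1+e^{-y})$ and set
$$E(U)=8C_\eta\Lambda^{-\rho}\ell(y),\qquad y=y(U)=U-\Lambda-B\log(U/\Lambda).$$
Then
$$(1-B/U)E-E'=(1-B/U)E\,\ell(y).$$
This is nonnegative for $U\ge B$, and at least $C_\eta\Lambda^{-\rho}$ for $U\ge\Lambda$. By (3), $\mathcal T\{(G+E)V\}\ge(1-\eta)F_\varepsilon$ outside a fixed compact set. On that set $G=F_\varepsilon=0$, and $\mathcal T(EV)=O(\Lambda^Be^{-\Lambda})=o(\varepsilon)$.

It remains to bound the norm of $v_\varepsilon=\{G-\zeta_{n_\varepsilon}(t)+E\}V$. As a function of $t$, the difference $G-\zeta_{n_\varepsilon}$ is supported in an interval of bounded length. Its only singularity has the form $s_+^\rho$. Since $\nu<\rho$, it is bounded in $H^{\nu+1/2}(\mathbb R)$ uniformly in $\varepsilon$.

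For $t\ge0$, write $E=8C_\eta\Lambda^{-\rho}(1-h(t))$, where $h(t)=\zeta(t+1)\ell(-y(e^t))$. For $t\ge-1$ and large $\Lambda$, we have $|y(e^t)|\ge|e^t-\Lambda|/2$. Thus, for integers $j\ge1$,
$$|\partial_t^j\ell(-y(e^t))|\le C_j(1+e^t)^je^{-|e^t-\Lambda|/2}.$$
Also $\|h\|_{L^2}^2\lesssim\log\Lambda$. Hence $\|h\|_{H^j}\lesssim\Lambda^{j-1/2}$ for $j\ge1$, and interpolation gives $\|h\|_{H^{\nu+1/2}}\lesssim\Lambda^\nu$. Therefore $\|EV\|_{K_0}=O(\Lambda^{\nu-\rho})\to0$. ∎

We record two consequences. Since $V\in\mathcal H_{K_0}$ and $\mathcal TV\ge|x|^q/2-C$,
$$Q|x|^q+\mathsf C_q(P,Q)\le C\{1+\mathrm{KSD}_{K_0}(Q)\}. \tag{5}$$
In particular, the functions in Lemma B.2 are $Q$-integrable when this KSD is finite. If $\mathrm{KSD}_{K_0}(Q)\le\varepsilon$ and $\varepsilon$ is small, that lemma and (1) give
$$(1-\eta)\,QF_\varepsilon\le\|\zeta_{n_\varepsilon}(t)V\|_{K_l}\,\mathrm{KSD}_{K_l}(Q)+C\varepsilon,\qquad l=0,1,2. \tag{6}$$

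## C From tail bounds to transport bounds

### C.1 Preparatory results

Let $\{\chi_z\}_{z\in\mathbb Z^d}$ be a partition of unity formed by translates of a nonnegative function in $C_c^\infty((-1,1)^d)$. Put
$$O_z=z+(-3,3)^d,\qquad c_z=\tilde Q\chi_z/\tilde P\chi_z,\qquad\gamma=q/\beta-\sigma .$$

**Lemma C.1 (Local proportionality).** *If $\mathrm{KSD}_{K_0}(Q)\le\varepsilon$, there are $e_z\ge0$ with $\sum_z\langle z\rangle^\gamma e_z\le C\varepsilon$ and*
$$|\tilde Qf-c_z\tilde Pf|\le e_z\|f\|_{H^\sigma}\qquad\text{for all }f\in C_c^\infty(O_z).$$

*Proof.* Let $e_z'$ be the supremum of $\tilde Q(\tilde{\mathcal T}u)$ over fields $u\in C_c^\infty(O_z)$ with $\|u\|_{H^{\sigma+1}}\le1$. For finitely many such fields $u_z$, bounded overlap gives
$$\Big\|\langle X\rangle^{-b}\sum_z\theta_zu_z\Big\|_{H^{\sigma+1}}^2\le C\sum_z\theta_z^2\langle z\rangle^{-2b}.$$
For noninteger order, this follows from the Slobodeckij form of the norm. By (1), (4) and duality in $\ell^2$, we obtain $\sum_z\langle z\rangle^{2b}(e_z')^2\le C\varepsilon^2$. Since $2(b-\gamma)=d+\nu-1>d$, Cauchy–Schwarz gives $\sum_z\langle z\rangle^\gamma e_z'\le C\varepsilon$.

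We use the Bogovskiĭ operator $\mathcal B$ of the cube $O_z$ (Costabel and McIntosh, 2010, Sections 3–4). It maps each $h\in C_c^\infty(O_z)$ with zero integral to a field in $C_c^\infty(O_z)$, with
$$\nabla\cdot\mathcal Bh=h,\qquad\|\mathcal Bh\|_{H^{\sigma+1}}\le C\|h\|_{H^\sigma}.$$
If $\tilde Pf=0$, then $u=\tilde p^{-1}\mathcal B(f\tilde p)$ solves $\tilde{\mathcal T}u=f$. By (P1), $\tilde p/\tilde p(z)$ and its reciprocal have uniformly bounded derivatives near $O_z$. Hence $|\tilde Qf|\le Ce_z'\|f\|_{H^\sigma}$. For general $f$, apply this to $f-\chi_z\tilde Pf/\tilde P\chi_z$, and take $e_z=Ce_z'$. ∎

**Corollary C.1 (Exactness).** *The KSD with base kernel $K_1+\eta^2K_0$ is exact.*

*Proof.* Its growth constant is finite, so it detects convergence. If it vanishes along $(Q_i)$, then so does $\mathrm{KSD}_{K_0}$. By (6) with $l=0$,
$$\limsup_i\int_{|x|>r_\varepsilon}|x|^qdQ_i\le C\varepsilon\sqrt{n_\varepsilon}$$
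for every small $\varepsilon$. The $q$th moments are therefore eventually uniformly integrable. By Lemma C.1, every weak limit of $(\tilde Q_i)$ is proportional to $\tilde P$ on each $O_z$. These cubes overlap, so the limit is $\tilde P$. Hence $W_q(P,Q_i)\to0$. ∎

The next lemma is a smooth version of the multiscale matching argument of Dereich et al. (2013). It is related to Rio's comparison of Wasserstein and Zolotarev distances; see Bołbotowski and Bouchitté (2025).

**Lemma C.2 (Local transport).** *Let $0<\sigma<q$. If $\mu,\mu'$ are positive measures of equal mass on $[-1,1]^d$, then $\mathsf C_q(\mu,\mu')\le C\|\mu-\mu'\|_{H^{-\sigma}}$.*

*Proof.* Let $\theta_j$ be the dilation by $2^{-j}$ of a fixed smooth probability density supported in the unit ball. Set $\Theta_j=\theta_j*\theta_{j+1}*\cdots$ and $\Delta_j=(\mu-\mu')*\Theta_j$ for $j\ge0$. The functions $\Delta_j$ have a common bounded support, and $\hat\Theta_j=\hat\Theta_0(2^{-j}\cdot)$ with $\hat\Theta_0$ rapidly decreasing. Plancherel's theorem gives
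$$\|\Delta_j\|_{L^1}\le C\|\Delta_j\|_{L^2}\le C2^{j\sigma}\|\mu-\mu'\|_{H^{-\sigma}} .$$

Let $\mathsf C^{(r)}$ denote optimal transport with cost $(|x-y|+r)^q$. Let $m,m'$ have equal mass, and let $\theta$ be a probability measure supported in $B(0,s)$. Gluing couplings gives
$$\mathsf C^{(r)}(m,m')\le\mathsf C^{(r+2s)}(m*\theta,m'*\theta).$$
Leaving common mass in place gives
$$\mathsf C^{(r)}(m,m')\le r^qm(\mathbb R^d)+\mathsf C^{(r)}\big((m-m')^+,(m-m')^-\big).$$
Put $T_j=\mathsf C^{(4\cdot2^{-j})}(\Delta_j^+,\Delta_j^-)$. Applying these two inequalities with $\theta=\Theta_j$, and then with $\theta=\theta_j$, yields
$$\mathsf C_q(\mu,\mu')\le C2^{-jq}\mu(\mathbb R^d)+T_j,\qquad T_{j+1}\le C2^{-jq}\|\Delta_{j+1}\|_{L^1}+T_j .$$
Also $T_0\le C\|\Delta_0\|_{L^1}$. Let $j\to\infty$ and sum the resulting geometric series. ∎

**Lemma C.3 (Poincaré inequality on star-shaped sets).** *Fix $s\ge1$ and $a\in\mathbb R$. There are $R_0$ and $C$ such that, if a Borel set $S\supset B(0,R_0)$ is star-shaped about the origin, then*
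$$\int_S|f-\bar f|^s\langle X\rangle^a\,d\tilde P\le C\int_S|\nabla f|^s\langle X\rangle^a\,d\tilde P\qquad(f\in C^1).$$
*Here $\bar f$ is the Lebesgue average of $f$ over the unit ball.*

*Proof.* By (P2), we can choose $R_0\ge2$ so that, on every ray, the polar weight $W=r^{d-1}\langle r\rangle^a\tilde p$ satisfies $W'\le-cW$ for $r\ge R_0-1$. Let $g=\zeta(|X|-R_0+1)(f-\bar f)$. On any ray and for any $R>R_0-1$,
$$c\int_{R_0-1}^R|g|^sW\le-\int_{R_0-1}^R|g|^sW'\le s\int_{R_0-1}^R|g|^{s-1}|\partial_rg|\,W .$$
Hölder's inequality gives $\int|g|^sW\le(s/c)^s\int|\partial_rg|^sW$ on this interval. Integrate over the rays of $S$. The ordinary Poincaré inequality on $B(0,R_0)$ controls both the cutoff error and the remaining part of $f-\bar f$. ∎

### C.2 The tail determines the leading cost

**Proposition C.1 (Reduction to the tail).** *Let $q>\max(1,d/2)$. If $\varepsilon$ is small and $\mathrm{KSD}_{K_0}(Q)\le\varepsilon$, then*
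$$W_q(P,Q)\le(QF_\varepsilon)^{1/q}+C\varepsilon^{1/q}.$$

*Proof.* We first collect consequences of (P1) and (P2). For $-2\le i\le1$, the set $\Psi(\Omega_i)$ is star-shaped, and its boundary lies at radius $\asymp\lambda$. Along each ray, these boundaries are within distance $Cw$ of each other. Integrating along rays gives
$$\int_{\Omega_i^c}\langle x\rangle^q\,dP\le\varepsilon e^{-iw}\lambda^C . \tag{7}$$
On $S:=\Psi(\Omega_{-1})$, we have $\tilde p\ge\varepsilon e^w\lambda^{-C}$.

**Step 1: smoothing $Q$.** Let $f=\sum_zc_z\chi_z$ and $\bar Q=(f\circ\Psi)P$. The measures $\chi_z\tilde Q$ and $c_z\chi_z\tilde P$ have equal mass. By Lemma C.1, their difference has $H^{-\sigma}$ norm at most $Ce_z$. The map $\Psi^{-1}$ is $C\langle z\rangle^{1/\beta-1}$-Lipschitz on $O_z$. Lemma C.2, subadditivity and $\sigma<q$ now give
$$\mathsf C_q(Q,\bar Q)\le C\sum_z\langle z\rangle^{q/\beta-q}e_z\le C\varepsilon . \tag{8}$$

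**Step 2: the density $f$ is close to one.** We claim that
$$\tilde P|f-1|\le\varepsilon\lambda^C,\qquad\sup_S|f-1|\le e^{-w}\lambda^C,\qquad\int_{S^c}|f-1|\,d\tilde P\le C\varepsilon\lambda^{-\gamma}. \tag{9}$$

For $|z'-z|_\infty\le1$, Lemma C.1 gives $|c_{z'}-c_z|\tilde P\chi_{z'}\le Ce_z$. Since $\nabla f=\sum_{z'}(c_{z'}-c_z)\nabla\chi_{z'}$, it follows that $|\nabla f|\tilde p\le Ce_z$ on $z+[-\frac12,\frac12]^d$. Lemma C.3 on $\mathbb R^d$, and integration along segments in $S$, give respectively
$$\int|f-\bar f|\langle X\rangle^\gamma d\tilde P\le C\varepsilon,\qquad\sup_S|f-\bar f|\le e^{-w}\lambda^C . \tag{10}$$
Here $0\le\bar f\le C$, because $f\ge0$ and $\tilde Pf=1$.

Let $R=r_\varepsilon^\beta+2\sqrt d\asymp\lambda$. Step 1 preserves the mass of each piece $\chi_z\tilde Q$. Hence (6) with $l=0$ gives
$$\int_{|X|>R}f\,d\tilde P\le Q(|x|>r_\varepsilon)\le C\varepsilon\lambda^{-q/\beta}\sqrt{\log\lambda}\le C\varepsilon\lambda^{-\gamma}.$$
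By (7) with $i=1$, the same final bound holds for $\bar f\,\tilde P(|X|>R)$. On $S^c\cap\{|X|\le R\}$ we have $|X|\asymp\lambda$. Thus (10) yields
$$\int_{S^c}|f-\bar f|\,d\tilde P\le C\varepsilon\lambda^{-\gamma},\qquad|1-\bar f|\le\tilde P|f-\bar f|\le\varepsilon\lambda^C .$$
Finally, $|1-\bar f|\tilde P(S^c)\le\varepsilon^2e^w\lambda^C$ by (7). This proves (9).

**Step 3: moving the outer imbalance inward.** Let $\mu_\pm$ be the restrictions of $(\bar Q-P)^\pm$ to $\Omega_{-1}^c$. By (9), their masses are at most $C\varepsilon\lambda^{-\gamma}$. Move each point to a measurably chosen nearest point of $\Omega_{-2}$. Then spread it uniformly over the unit ball around that point in the $X$ coordinates. Call the resulting measures $\mu_\pm'$.

Since $\tilde U$ is Lipschitz and $w\to\infty$, these measures are supported in $\Omega_{-1}$. Their Lebesgue densities in the $X$ coordinates are at most $C\varepsilon\lambda^{-\gamma}$. A point $x$ travels a distance of at most
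$$\operatorname{dist}(x,\Omega_1)+Cw\lambda^{1/\beta-1}.$$
The second term is negligible, because
$$(w\lambda^{1/\beta-1})^q\,\varepsilon\lambda^{-\gamma}=\varepsilon w^q\lambda^{\sigma-q}=o(\varepsilon).$$

Define the probability measures $Q'=\bar Q-\mu_++\mu_+'$ and $P'=P-\mu_-+\mu_-'$. The function $\operatorname{dist}(\cdot,\Omega_1)$ is $1$-Lipschitz. By (8), its $L^q(\bar Q)$ norm is therefore at most $(QF_\varepsilon)^{1/q}+C\varepsilon^{1/q}$. By (7), its $L^q(P)$ norm is at most $\varepsilon^{1/q}$. Minkowski's inequality gives
$$W_q(\bar Q,Q')\le(QF_\varepsilon)^{1/q}+C\varepsilon^{1/q},\qquad W_q(P,P')\le C\varepsilon^{1/q}. \tag{11}$$

**Step 4: correcting the interior.** The measures $P'$ and $Q'$ agree outside $\Omega_{-1}$. Write $Q'-P'=(g\circ\Psi)P$, where $g$ vanishes off $S$ and $\tilde Pg=0$. By (9) and the bounds on $\mu_\pm'$,
$$\sup|g|\le e^{-w}\lambda^C,\qquad\tilde P|g|\le\varepsilon\lambda^C .$$
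Hence $\tilde P|g|^q\le\varepsilon e^{-(q-1)w}\lambda^C$.

Let $q'=q/(q-1)$ and $\varphi\in C_c^\infty$. Apply Hölder's inequality, and then Lemma C.3 to $\varphi\circ\Psi^{-1}$ on $S$. Since $|\nabla\Psi^{-1}|\le\lambda^C$ on $S$ and $P'\ge P|_{\Omega_{-1}}$,
$$|(Q'-P')\varphi|\le\lambda^C\|g\|_{L^q(\tilde P)}\|\nabla\varphi\|_{L^{q'}(P')}\le\varepsilon^{1/q}\|\nabla\varphi\|_{L^{q'}(P')}.$$
The last inequality uses $q>1$.

We finish with the standard comparison between Wasserstein distances and dual Sobolev norms (Peyre, 2018; Ledoux and Zhu, 2019, Proposition 3). By Hahn–Banach, there is a field $u$ with $\|u\|_{L^q(P')}\le\varepsilon^{1/q}$ and $(Q'-P')\varphi=P'(\nabla\varphi\cdot u)$. The curve $m_s=(1-s)P'+sQ'$ solves the continuity equation with velocity $u\,dP'/dm_s$. This velocity has $L^q(m_s)$ norm at most $(1-s)^{1/q-1}\varepsilon^{1/q}$. The time integral of that norm bounds the $W_q$ distance between the endpoints (Ambrosio et al., 2005, Theorem 8.3.1). Thus $W_q(P',Q')\le q\varepsilon^{1/q}$.

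Combining this with (8) and (11) completes the proof. ∎

## D Upper bounds

### D.1 Completing the proofs of Theorems 3.2 and 3.3

Let $K=K_1+\eta^2K_0$, with Stein kernel $k$. It is exact by Corollary C.1. Lemma B.1 gives $\kappa(k)\le1+C\eta$, with $C$ independent of $\eta$.

Suppose $\mathrm{KSD}_K(Q)\le\varepsilon$. By (1), $\mathrm{KSD}_{K_1}(Q)\le\varepsilon$ and $\mathrm{KSD}_{K_0}(Q)\le\varepsilon':=\varepsilon/\eta$. Apply (6) at level $\varepsilon'$ with $l=1$. Since $\log n_{\varepsilon'}=L(\varepsilon)+o(1)$, Lemma B.1 gives
$$QF_{\varepsilon'}\le\frac{1+o(1)}{\pi(1-\eta)}\,\varepsilon L(\varepsilon),$$
uniformly in $Q$.

For $A\ge A_0$, we have $r_{\varepsilon'}\le A\log^{1/\beta}(1/\varepsilon)$. The right side therefore bounds the tail modulus in Theorem 3.3. If $q>\max(1,d/2)$, Proposition C.1 shows that it also bounds $\omega_k(\varepsilon)$, because $\varepsilon'=o(\varepsilon L(\varepsilon))$.

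Dividing $K$ by $(1+C\eta)^2$ enforces $\kappa\le1$ and multiplies these bounds by $1+C\eta+o(1)$. Letting $\eta\downarrow0$ gives the constant $1/\pi$ in both theorems. The global bound (2) follows by using (5) when the KSD is bounded away from zero. ∎

### D.2 Completing the proof of Theorem 3.4

Let $\varepsilon=\mathrm{KSD}_{K_0}(Q)$. If $\varepsilon$ is positive and small, Proposition C.1 gives $W_q^q(P,Q)\le(1+\eta)QF_\varepsilon+C_\eta\varepsilon$. By (6) with $l=2$ and Lemma B.1,
$$W_q^q(P,Q)\le\frac{(1+\eta)^2}{1-\eta}\,\mathrm{KSD}_{K_2}(Q)+C_\eta\,\mathrm{KSD}_{K_0}(Q).$$
After enlarging $C_\eta$, this holds for all larger $\varepsilon$ by (5). It also holds for $\varepsilon=0$, since then $Q=P$ by Lemma C.1.

Now take
$$K=\Big(\frac{1+\eta}{1-\eta}\Big)^4K_2+\Big(\frac{C_\eta}{\eta}\Big)^2K_0 .$$
By (1), every $Q$ satisfies
$$W_q^q(P,Q)\le(1-\eta)\,\mathrm{KSD}_K(Q)+\eta\,\mathrm{KSD}_K(Q)=\mathrm{KSD}_K(Q).$$
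By Lemma B.1, the Stein kernel $k$ of $K$ satisfies
$$\limsup_{|x|\to\infty}\frac{\sqrt{k(x,x)}}{|x|^q\log\log|x|}\le\frac1\pi\Big(\frac{1+\eta}{1-\eta}\Big)^2 .$$
Letting $\eta\downarrow0$ matches the lower bound of Appendix A.1. ∎
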